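# A short convergence proof for the affine-scaling algorithm for degenerate convex quadratic programming

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Sun's convergence theorem for Ye and Tse's interior ellipsoid algorithm. For a convex quadratic program in $n$ variables with a strictly feasible starting point and a bounded level set, the iterates converge linearly for every stepsize $\beta\in(0,1)$, and their limit is exactly optimal if $\beta\le 1/\sqrt n$. Nondegeneracy is not assumed. Under Sun's assumptions on the data, his error bound follows for every $\beta$, and so does the ergodic property of the dual iterates. Optimality is obtained from a single telescoping sum, without a potential function or a bound on the dual iterates.

*Key words:* Convex quadratic programming, affine scaling, degeneracy, ergodic convergence.

## 1. Introduction

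Two techniques have been used to analyze Dikin's affine-scaling method [1] on degenerate linear programs. Tseng and Luo [8] average the dual iterates, and prove optimality of the limit for an exponentially small stepsize. Tsuchiya [9] allows the stepsize $1/8$ by studying a local Karmarkar potential function near degenerate faces. His approach was later simplified by Monteiro, Tsuchiya and Wang [3] and by Saigal [4].

Both techniques have been applied to the algorithm of Ye and Tse [11] for convex quadratic programming. Sun [6] followed Tseng and Luo. He proved that for every stepsize $\beta\in(0,1)$ the iterates converge linearly to a point whose cost is within $2\beta\gamma2^{5L}/(1-\beta)$ of the optimal value. Here $L$ is the input length and $\gamma\ge1$ depends on the constraint matrix. Monteiro and Tsuchiya [2] used the potential function, in a much longer analysis, to prove optimality of the limit for every $\beta\in(0,1)$.

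Our purpose is a simple proof of Sun's theorem. The main step is to *discount* the telescoping sum of Tseng and Luo by the factor $1-\beta^2$ per iteration. This removes the error term that is responsible for the small stepsize in [6, 8], and gives exact optimality whenever $\beta\le1/\sqrt n$. Sun's bound for the remaining stepsizes is then immediate. We also replace the longest part of [6], the proof that the iterates converge, by a comparison of signs. We do not reprove the stronger conclusion of [2].

The problem is

$$\text{(QP)}\qquad \text{minimize}\quad q(x)=\tfrac12x^{\mathrm T}Qx+c^{\mathrm T}x\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric and positive semidefinite. We assume throughout:

1. The rank of $A$ is $m$.
2. A feasible point $x^0>0$ is given.
3. The set $K$ of feasible points with $q(x)\le q(x^0)$ is bounded.

The optimal value $q^*$ is therefore attained in $K$. For statements that involve $L$, and only for those, we use Sun's quantitative form of the last assumption:

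3′. The data are integers and $\|x\|_\infty\le2^L$ on $K$, where $L=n^2+mn+\log_2|P|$ and $P$ is the product of the nonzero entries of $Q,c,A,b$.

Since $n|P|\le 2^L$, assumption 3′ gives

$$\|\nabla q(x)\|_\infty\le2^{2L}+2^L\le2^{3L}\qquad(x\in K).\tag{1.1}$$

Sun's constant is $\gamma=1+n\eta\|A^{\mathrm T}\|_\infty$, where $\eta$ is the largest absolute value of an entry in the inverse of a nonsingular $m\times m$ submatrix of $A$. Norms without a subscript are Euclidean.

**Algorithm 1.1.** Fix $\beta\in(0,1)$. Given a feasible $x^k>0$, put $X_k=\operatorname{diag}(x^k)$ and let $x^{k+1}$ be any minimizer of $q$ on

$$E_k=\{x\mid Ax=b,\ \|X_k^{-1}(x-x^k)\|\le\beta\}.$$

Stop if $x^{k+1}$ solves (QP), and repeat otherwise.

Every point of $E_k$ is positive because $\beta<1$, so the algorithm is well defined. A finite run ends at an optimal solution, and we consider only infinite runs from now on.

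Write $w^k=x^{k+1}-x^k$ and $u^k=-X_k^{-1}w^k$. The Kuhn–Tucker conditions on $E_k$, for which $x^k$ is a Slater point, provide a dual iterate $p^k\in\mathbb R^m$ and a multiplier $\mu_k\ge0$ with

$$r^k\equiv\nabla q(x^{k+1})-A^{\mathrm T}p^k=-\mu_kX_k^{-2}w^k.$$

If $\mu_k=0$, then $x^{k+1}$ minimizes $q$ on $\{x\mid Ax=b\}$ and the algorithm stops. Hence $\mu_k>0$, the ellipsoid constraint is active, and

$$\|u^k\|=\beta,\qquad x_j^{k+1}=x_j^k(1-u_j^k),\qquad r_j^k=\mu_ku_j^k/x_j^k.\tag{1.2}$$

Let $\delta_k=q(x^k)-q(x^{k+1})$. Expanding $q$ about $x^{k+1}$ and using $Aw^k=0$, we obtain

$$-\nabla q(x^{k+1})^{\mathrm T}w^k=\beta^2\mu_k,\qquad \delta_k=\beta^2\mu_k+\tfrac12(w^k)^{\mathrm T}Qw^k.\tag{1.3}$$

## 2. Convergence analysis of the algorithm

The iterates stay in the compact set $K$, and $q(x^k)$ decreases to a limit $\sigma$. We prove three theorems, numbered as in [6]:

(Theorem 1) The objective values converge linearly.

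(Theorem 2) The iterates converge linearly to a point $x^*$.

(Theorem 3) The point $x^*$ is optimal if $\beta\le1/\sqrt n$. Under assumption 3′ it satisfies Sun's bound for every $\beta$.

The dual iterates are treated afterwards. The first proof is that of [6], slightly shortened.

**Theorem 1.** *For all sufficiently large $k$,*

$$q(x^{k+1})-\sigma\le(1-\beta/\sqrt n)\,[q(x^k)-\sigma].$$

**Proof.** For each large $k$, some cluster point $y$ of the iterates satisfies $y\le2x^k$. Otherwise the exceptional iterates would have a subsequence converging to some $y$, and $y\le2x^k$ would hold far enough along that subsequence, a contradiction.

For such a $y$ we have $q(y)=\sigma$ and $|y_j-x_j^k|\le x_j^k$ for all $j$. Thus $x^k+(\beta/\sqrt n)(y-x^k)\in E_k$, and convexity gives

$$q(x^{k+1})\le(1-\beta/\sqrt n)\,q(x^k)+(\beta/\sqrt n)\,\sigma.\qquad\square$$

Together with (1.3), Theorem 1 shows that

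$$\beta^2\mu_k\le\delta_k\le q(x^k)-\sigma=O\big((1-\beta/\sqrt n)^k\big).\tag{2.1}$$

**Theorem 2.** *The iterates converge to a point $x^*$, and $\|x^k-x^*\|=O\big((1-\beta/\sqrt n)^{k/2}\big)$.*

**Proof.** By (2.1) and summation of a geometric series, it suffices to show that $\|w^k\|^2=O(\delta_k)$. If this fails, there is a subsequence along which

$$\delta_k/\|w^k\|^2\to0,\qquad w^k/\|w^k\|\to h\ne0,\qquad x^{k+1}\to y.$$

As $w^k$ is bounded, $\delta_k/\|w^k\|\to0$ along it too. By (1.3), both $\frac12(w^k)^{\mathrm T}Qw^k$ and $-\nabla q(x^{k+1})^{\mathrm T}w^k$ lie in $[0,\delta_k]$. Hence $h^{\mathrm T}Qh=0$, so that $Qh=0$, and $\nabla q(y)^{\mathrm T}h=0$. Also $Ah=0$. It follows that for every $k$,

$$h^{\mathrm T}r^k=h^{\mathrm T}\big[\nabla q(y)+Q(x^{k+1}-y)-A^{\mathrm T}p^k\big]=0.$$

But far along the subsequence, $h_jw_j^k>0$ whenever $h_j\ne0$. For those $k$,

$$h^{\mathrm T}r^k=-\mu_k\sum_j\frac{h_jw_j^k}{(x_j^k)^2}<0,$$

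a contradiction. $\square$

**Remark.** The estimate $\|w^k\|^2=O(\delta_k)$ is Sun's. The comparison of signs is the device that Stewart [5] used to bound scaled projections.

**Theorem 3.** (a) *If $\beta\le1/\sqrt n$, then $x^*$ is an optimal solution of* (QP).

(b) *Under assumption 3′, for every $\beta\in(0,1)$,*

$$q(x^*)-q^*\le\beta2^{5L}\le\frac{2\beta\gamma2^{5L}}{1-\beta}.$$

**Proof.** (a) Put $\rho=1-\beta^2$ and $\lambda_k=\rho^k/\mu_k$. The hypothesis says that $\rho\ge1-\beta/\sqrt n$. By (2.1), the $\lambda_k$ are therefore bounded away from zero, and

$$\sum_{k=0}^\infty\lambda_k=\infty.\tag{2.2}$$

From (1.2),

$$\frac{r_j^k}{\mu_k}=\frac{u_j^k}{x_j^k}=\frac{1-(u_j^k)^2}{x_j^{k+1}}-\frac1{x_j^k}\ \ge\ \frac{\rho}{x_j^{k+1}}-\frac1{x_j^k}.\tag{2.3}$$

After multiplication by $\rho^k$ the right side telescopes. Thus, for all $j$ and $N$,

$$\sum_{k=0}^N\lambda_kr_j^k\ge\frac{\rho^{N+1}}{x_j^{N+1}}-\frac1{x_j^0}\ge-\frac1{x_j^0}.\tag{2.4}$$

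Let $z$ be an optimal solution. By (1.2),

$$(x^{k+1})^{\mathrm T}r^k=\mu_k\sum_ju_j^k(1-u_j^k)\le\mu_k\beta\sqrt n\le\mu_k.$$

Convexity and $A(x^{k+1}-z)=0$ now give

$$\sigma-q^*\le q(x^{k+1})-q(z)\le(x^{k+1}-z)^{\mathrm T}r^k\le\mu_k-z^{\mathrm T}r^k.$$

Multiply by $\lambda_k$ and sum, using (2.4), $z\ge0$ and $\sum_{k\ge0}\rho^k=\beta^{-2}$:

$$(\sigma-q^*)\sum_{k=0}^N\lambda_k\le\frac1{\beta^2}+\sum_{j=1}^n\frac{z_j}{x_j^0}.$$

The right side does not depend on $N$, so (2.2) forces $q(x^*)=\sigma=q^*$.

(b) By (a) we may assume $\beta\sqrt n>1$. The point $x^*$ and any optimal solution $z$ lie in $[0,2^L]^n$. Hence (1.1) and $n^{3/2}\le2^{n^2}\le2^L$ give

$$q(x^*)-q^*\le\nabla q(x^*)^{\mathrm T}(x^*-z)\le n2^{4L}\le\beta n^{3/2}2^{4L}\le\beta2^{5L}.$$

The second inequality of the statement holds because $\gamma\ge1$. $\square$

This completes the proof of the three theorems of [6]. Within the proof of his third theorem, Sun also obtains an ergodic property of the dual iterates. To recover it with the same constant, we need the following classical bound (see Vanderbei and Lagarias [10]), whose proof we include.

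**Lemma 1.** *The sequence $\{p^k\}$ is bounded, and $\|r^k\|_\infty\le\gamma\|\nabla q(x^{k+1})\|_\infty$.*

**Proof.** Let $g=\nabla q(x^{k+1})$. Since $AX_k^2r^k=-\mu_kAw^k=0$, we have $AX_k^2A^{\mathrm T}p^k=AX_k^2g$. Apply Cramer's rule and expand both determinants by the Cauchy–Binet formula. The result is

$$p^k=\frac{\sum_B\omega_B(A_B^{\mathrm T})^{-1}g_B}{\sum_B\omega_B},\qquad\omega_B=(\det A_B)^2\prod_{j\in B}(x_j^k)^2,$$

where $B$ runs over the sets of $m$ columns for which $A_B$ is nonsingular. Hence $\|p^k\|_\infty\le n\eta\|g\|_\infty$. Both claims follow, as $\nabla q$ is bounded on $K$. $\square$

Call $p$ an *$\varepsilon$-multiplier* if $s=\nabla q(x^*)-A^{\mathrm T}p$ satisfies $s_j\ge-\varepsilon$ for all $j$, and $s_j=0$ whenever $x_j^*>0$. A $0$-multiplier is a Kuhn–Tucker vector of (QP). For $0<\theta\le1$ define

$$\bar p^N(\theta)=\frac{\sum_{k=0}^N(\theta^k/\mu_k)\,p^k}{\sum_{k=0}^N\theta^k/\mu_k}.$$

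These averages are bounded by Lemma 1. Since $\mu_k=\|X_kr^k\|/\beta$, the choice $\theta=1$ gives the averages used in [6].

**Theorem 4.** (a) *If $\beta\le1/\sqrt n$, every cluster point of $\{\bar p^N(1-\beta^2)\}$ is a $0$-multiplier.*

(b) *Under assumption 3′, for every $\beta\in(0,1)$, every cluster point of $\{\bar p^N(1)\}$ is an $\varepsilon$-multiplier with $\varepsilon=\beta\gamma2^{3L}/(1-\beta)$.*

**Proof.** The weights have an infinite sum, by (2.2) in case (a) and because $\mu_k\to0$ in case (b). Averaging therefore preserves limits. Let a subsequence of the averages converge to $p$. Since $\nabla q(x^{k+1})\to\nabla q(x^*)$, the corresponding averages of the $r^k$ converge to $s=\nabla q(x^*)-A^{\mathrm T}p$. If $x_j^*>0$, then $r_j^k=\mu_ku_j^k/x_j^k\to0$, so $s_j=0$.

In case (a), dividing (2.4) by $\sum_{k=0}^N\lambda_k$ gives $s\ge0$.

In case (b), we use (1.1), (1.2) and Lemma 1 to get

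$$\frac{(u_j^k)^2}{x_j^{k+1}}=\frac{|u_j^k|}{1-u_j^k}\cdot\frac{|r_j^k|}{\mu_k}\le\frac{\varepsilon}{\mu_k}.$$

The equalities in (2.3) hold for every $\beta$, and now yield

$$\frac{r_j^k+\varepsilon}{\mu_k}\ge\frac1{x_j^{k+1}}-\frac1{x_j^k}.$$

Summing over $k\le N$, dividing by $\sum_{k=0}^N1/\mu_k$ and passing to the limit gives $s_j+\varepsilon\ge0$. $\square$

## 3. Conclusions and final remarks

Sun's theorem follows from the relations (1.2) and (1.3) by three short arguments. Compared with [6], the proof of Theorem 2 needs no spectral splitting of the step, no error bound for linear systems, and no construction of a competing step. The proof of Theorem 3 needs no bound on the dual iterates, no perturbed primal–dual pair, and no distinction between the zero and positive coordinates of $x^*$. It also replaces the stepsize threshold $2^{-O(L)}$ by $1/\sqrt n$.

Theorem 1 and the equality $\sigma=q^*$ for $\beta\le1/\sqrt n$ use (1.3) only through the inequality $\delta_k\ge\beta^2\mu_k$, which is a consequence of convexity. Under assumptions 1–3 they therefore hold, with the same proofs, for any differentiable convex function on $\mathbb R^n$ that is minimized exactly on each $E_k$. A variant for convex programs that minimizes a quadratic model instead is studied by Sun in [7].

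The restriction $\beta\le1/\sqrt n$ arises from comparing the discount $1-\beta^2$ with the rate $1-\beta/\sqrt n$. It would be interesting to know whether an equally short argument gives exact optimality for all $\beta\in(0,1)$, as in [2].

## References

[1] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[2] R.D.C. Monteiro and T. Tsuchiya, "Global convergence of the affine scaling algorithm for convex quadratic programming," *SIAM Journal on Optimization* 8 (1998) 26–58.

[3] R.D.C. Monteiro, T. Tsuchiya and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm," *Annals of Operations Research* 47 (1993) 443–482.

[4] R. Saigal, "A simple proof of a primal affine scaling method," *Annals of Operations Research* 62 (1996) 303–324.

[5] G.W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* 112 (1989) 189–193.

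[6] J. Sun, "A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions," *Mathematical Programming* 60 (1993) 69–79.

[7] J. Sun, "A convergence analysis for a convex version of Dikin's algorithm," *Annals of Operations Research* 62 (1996) 357–374.

[8] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992) 301–319.

[9] T. Tsuchiya, "Global convergence of the affine scaling methods for degenerate linear programming problems," *Mathematical Programming* 52 (1991) 377–404.

[10] R.J. Vanderbei and J.C. Lagarias, "I.I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109–119.

[11] Y. Ye and E. Tse, "An extension of Karmarkar's projective algorithm for convex quadratic programming," *Mathematical Programming* 44 (1989) 157–179.
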